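# Near-Independence of the Concentration Parameters under Conjugate Priors on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate priors and posteriors for the matrix Langevin distribution on $\mathcal V_{n,p}$ couple the $p$ concentration parameters through a hypergeometric function of matrix argument, raised to a power that grows with the sample size. We determine the sign and the strength of this coupling. The function is multivariate totally positive of order two. At every argument, the Hessian of its logarithm dominates $(n-p)/(n-p+1)$ times its own diagonal. For $n>p$, the concentration parameters therefore satisfy the Efron–Stein inequality with constant $1+1/(n-p)$, conditionally on the orientations and for all data and hyperparameters. In particular, their random-scan Gibbs sampler has at least half the spectral gap that it would have under independence. The excess $1/(n-p)$ is optimal within a factor of four, and no uniform constant exists when $n=p$.

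**Keywords:** Efron–Stein inequality, Gibbs sampler, matrix Langevin distribution, Stiefel manifold, total positivity.

## 1. Introduction

Orthonormal frames arise as observations in astronomy, cardiography and medical imaging. The standard model for them is the matrix Langevin ($\mathcal{ML}$) distribution on the Stiefel manifold $\mathcal V_{n,p}$ (Downs, 1972; Khatri and Mardia, 1977). If its parameter has singular value decomposition $MDV^T$ with $D=\operatorname{diag}(\mathbf d)$, the normalizing constant is
$$
Z(\mathbf d)={}_0F_1\Big(\frac n2,\frac{D^2}{4}\Big)=\int_{\mathcal V_{n,p}}\exp\Big(\sum_{i=1}^p d_iX_{ii}\Big)[dX].
$$

Sengupta et al. (2017) constructed conjugate priors in this parametrization, and Pal et al. (2019) developed them further. The central object is the law $\mathrm{IMDY}(\nu,\boldsymbol\eta)$ on $\mathbb R_+^p$, with density proportional to
$$
\exp(\nu\,\boldsymbol\eta^T\mathbf d)\,Z(\mathbf d)^{-\nu},\qquad \nu>0,\quad \max_i\eta_i<1. \tag{1}
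$$
Under both their independent prior and their joint prior (JMDY), the posterior of $\mathbf d$ given $(M,V)$ has this form, with the sample size added to $\nu$. Sengupta et al. prove that (1) is proper and log-concave, and they sample it one coordinate at a time.

This raises a question that seems not to have been considered. *How dependent can the coordinates of (1) be?* The columns of a frame are tied together by orthogonality, and the resulting interaction is multiplied by $\nu$. Single-coordinate updates might therefore deteriorate with the sample size, the concentration or the number of columns.

Existing results do not decide this. The expansions of $Z$ in Khatri and Mardia (1977) and Chikuse (2003) concern limiting regimes with $p$ fixed. Exact Gibbs rates are known for Gaussian targets (Amit, 1996; Roberts and Sahu, 1997). The closest general result is that of Ascolani, Lavenant and Zanella (2024), extended to weighted scans by Power (2026). It bounds the rate for a strongly log-concave target by a global condition number. However, (1) is never strongly log-concave, because $\log Z$ has bounded gradient.

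We show that the dependence is uniformly weak exactly when the frame is not square. For $n>p$, every law (1) and every square-integrable $f$ satisfy
$$
\operatorname{Var}f(\mathbf d)\le\Big(1+\frac1{n-p}\Big)\sum_{i=1}^p\mathbb E\operatorname{Var}\big(f(\mathbf d)\mid \mathbf d_{-i}\big). \tag{2}
$$
For independent coordinates this is the Efron–Stein inequality, with constant $1$. The best uniform constant in (2) is at least $1+1/(4(n-p))$, and it is infinite for $n=p$. On $\mathcal V_{3,2}$, which carries both applications of Sengupta et al., alternating the two updates converges at rate at most $1/4$ per sweep.

The proof has two parts. The first is an inequality for the Hessian of $\log Z$. It starts from the duality between hypergeometric functions and Selberg-type integrals due to Kaneko (1993) and Forrester (1994). It also uses positive association of ordered eigenvalues, an idea found in Dykstra and Hewett (1978). Richards (2004) studied total positivity for functions of two matrix arguments, which is a different property from the one proved here.

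The second part converts the Hessian inequality into (2). It is an infinitesimal version of the triangular transport argument of Ascolani et al. (2024), and it needs only a pointwise hypothesis. For systematic scans we combine it with the subspace correction argument of Xu and Zikatanov (2002).

In short, the article provides (i) the sign and size of the interactions in $\log Z$, (ii) convergence rates for sampling (1) that do not depend on the data, and (iii) uniform ergodicity of the complete mixture sampler. These occupy Sections 2, 3 and 4. Section 5 describes what remains open.

**Notational Convention**

- $n\ge p\ge2$ are integers, $a=n-p$, and $\mathbb R_+=(0,\infty)$.
- $[dX]$ is the invariant probability measure on $\mathcal V_{n,p}$.
- $h=\nabla\log Z$ and $H=\nabla^2\log Z$.
- $B_\Delta$ is the diagonal part of a matrix $B$, and $\succeq$ is the Loewner order.
- $\mathbf d_{-i}$ is $\mathbf d$ with its $i$-th entry removed.
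- $A_k=I_{k/2}/I_{k/2-1}$ is the von Mises–Fisher mean resultant length in $\mathbb R^k$, that is, the function $h$ for $\mathcal V_{k,1}$.

## 2. $\mathcal{ML}$ distribution and its normalizing constant

Under the density $\exp(\sum_i d_iX_{ii})/Z(\mathbf d)$, the vector $(X_{11},\dots,X_{pp})$ has mean $h$ and covariance $H$. Thus $H$ is the Fisher information for $\mathbf d$. It is positive definite, because the support of this vector contains $\{-1,1\}^p$.

We use three published results.

**(R1)** (Muirhead, 1982, Theorem 7.5.6.) The function ${}_1F_1(b;n/2;\operatorname{diag}(\mathbf y))$ is the unique symmetric function $F$, analytic at $0$ with $F(0)=1$, that satisfies for every $i$
$$
y_i\partial_i^2F+\Big(\frac{n-p+1}2-y_i\Big)\partial_iF+\frac12\sum_{l\ne i}\frac{y_i\partial_iF-y_l\partial_lF}{y_i-y_l}=bF.
$$

**(R2)** (Karlin and Rinott, 1980.) Suppose a density $w$ is multivariate totally positive of order two ($\mathrm{MTP}_2$), meaning that $w(s\vee t)w(s\wedge t)\ge w(s)w(t)$. Then any two coordinatewise nonincreasing functions have nonnegative covariance, whenever it exists.

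**(R3)** (Brascamp and Lieb, 1976.) For a density proportional to $e^{-U}$ on an open convex set, with $\nabla^2U$ positive definite,
$$
\operatorname{Var}f\le\mathbb E\big[\nabla f^T(\nabla^2U)^{-1}\nabla f\big].
$$

### 2.1. An integral representation

Fix an integer $m\ge1$ and put $\varepsilon=1/(2m)$. For $\mathbf t\in\mathbb R_+^m$ define
$$
w(\mathbf t;\mathbf x)=\prod_{k=1}^m\Big[t_k^a\,e^{-\varepsilon t_k}\prod_{i=1}^p(t_k+x_i)\Big]\prod_{k<k'}(t_{k'}-t_k)^4,
\qquad
G_m(\mathbf x)=\frac{\int w(\mathbf t;\mathbf x)\,d\mathbf t}{\int w(\mathbf t;0)\,d\mathbf t}.
$$
In Lemmas 1–3, expectations refer to the density proportional to $w(\cdot\,;\mathbf x)$, where $\mathbf x\in\mathbb R_+^p$. For a function $\varphi$ of one variable $t$, write
$$
S[\varphi]=\sum_k\varphi(t_k),\qquad \rho(\varphi)=\mathbb ES[\varphi].
$$
Put $r_i(t)=1/(t+x_i)$ and $L_i=S[r_i]$, and let
$$
W_i=2x_i\big(L_i^2-S[r_i^2]\big)+(a+1+\varepsilon x_i)L_i+\sum_{l\ne i}S[t\,r_ir_l].
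$$
Part (b) of the next lemma is the Kaneko–Forrester duality. We include its short proof because part (a) is needed later.

**Lemma 1.**

(a) $\mathbb EW_i=\frac12$ and $\operatorname{Cov}(L_i,W_i)=\rho(t\,r_i^3)$.

(b) As $m\to\infty$, $G_m(d_1^2,\dots,d_p^2)\to Z(\mathbf d)$ locally uniformly, together with all derivatives.

**Proof of Lemma 1.** (a) Let $v(t)=t\,r_i(t)=1-x_ir_i(t)$. The function $w^{-1}\sum_k\partial_{t_k}(v(t_k)w)$ is the sum of the terms
$$
S[v']+S[vr_i]=L_i,\qquad aS[v/t]=aL_i,\qquad -\varepsilon S[v]=\varepsilon x_iL_i-\tfrac12,
$$
$$
\sum_{l\ne i}S[vr_l],\qquad 4\sum_{k<k'}\frac{v(t_k)-v(t_{k'})}{t_k-t_{k'}}=2x_i\big(L_i^2-S[r_i^2]\big).
$$
It therefore equals $W_i-\frac12$. Since $v(0)=0$, integration by parts gives
$$
\mathbb E\big[(W_i-\tfrac12)f\big]=-\mathbb E\sum_kv(t_k)\,\partial_{t_k}f .
$$
Take $f=1$ and $f=L_i$.

(b) We have $\partial_iG_m/G_m=\mathbb EL_i$ and $\partial_i^2G_m/G_m=\mathbb E(L_i^2-S[r_i^2])$. Also $t\,r_ir_l=(x_ir_i-x_lr_l)/(x_i-x_l)$. Hence $\mathbb EW_i=\varepsilon m$ reads
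$$
2x_i\partial_i^2G_m+(a+1+\varepsilon x_i)\partial_iG_m+\sum_{l\ne i}\frac{x_i\partial_iG_m-x_l\partial_lG_m}{x_i-x_l}=\varepsilon m\,G_m .
$$
The polynomial $G_m$ is symmetric, with $G_m(0)=1$. Substituting $\mathbf y=-\varepsilon\mathbf x/2$ in (R1) gives the zonal expansion
$$
G_m(\mathbf x)={}_1F_1\Big(-m;\frac n2;-\frac{\operatorname{diag}(\mathbf x)}{4m}\Big)
=\sum_\kappa\frac{(-m)_\kappa}{(-m)^{|\kappa|}}\,\frac{C_\kappa(\mathbf x/4)}{(n/2)_\kappa\,|\kappa|!}.
$$
The first ratio tends to $1$. It vanishes if $\kappa_1>m$, and otherwise has modulus at most $p^{|\kappa|}$. Dominated convergence gives convergence to the ${}_0F_1$ series, locally uniformly on $\mathbb C^p$. The derivatives therefore converge too. $\Box$

Let $J_s=\#\{k:t_k\le s\}$, and define
$$
\mu_i(\varphi)=\int_0^\infty\varphi(s)\operatorname{Cov}(L_i,J_s)\,ds.
$$
If $\psi'$ is integrable on $\mathbb R_+$, then $S[\psi]=m\psi(\infty)-\int\psi'(s)J_s\,ds$. Hence
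$$
\operatorname{Cov}(L_i,S[\psi])=\mu_i(-\psi'). \tag{3}
$$

**Lemma 2.** Let $\varphi\ge0$ be continuous. Then $\mu_i(\varphi)\ge0$. If $a\ge1$, then also

(a) $\rho(\varphi)\ge2\mu_i(\varphi)$;

(b) $a\operatorname{Var}L_i\le\rho(t\,r_i^3)$;

(c) $-a\operatorname{Cov}(L_i,S[t\,r_ir_l])\le\rho(t\,r_i^2r_l)$ for $l\ne i$.

**Proof of Lemma 2.** All the statistics are symmetric in $\mathbf t$, so expectations may be computed on the chamber $0<t_1<\dots<t_m$. There the density is $\mathrm{MTP}_2$, because each factor $(t_{k'}-t_k)_+^4$ is. Both $L_i$ and $J_s$ are nonincreasing, so (R2) gives $\mu_i(\varphi)\ge0$.

(a) By monotone convergence, we may assume that $\varphi$ has compact support. Put $f=S[\psi]$ with $\psi(t)=\int_t^\infty\varphi$, and integrate $\sum_k\partial_{t_k}\big((f-\mathbb Ef)w\big)$ over $\mathbb R_+^m$. There are no boundary terms, since $a\ge1$. The product of differences is translation invariant and contributes nothing. Thus
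$$
\rho(\varphi)=\operatorname{Cov}\Big(f,\;aS[1/t]+\sum_lL_l\Big).
$$
The second argument remains nonincreasing after subtracting $2L_i$, because $1/t-r_i(t)$ is decreasing. By (R2) and (3), $\rho(\varphi)\ge2\operatorname{Cov}(f,L_i)=2\mu_i(\varphi)$.

(b) Every factor of $w$ is log-concave on the chamber, so $\nabla^2(-\log w)\succeq\operatorname{diag}(a/t_k^2)$. By (R3), $a\operatorname{Var}L_i\le\rho(t^2r_i^4)\le\rho(t\,r_i^3)$.

(c) Write $\alpha=\rho(t\,r_i^2r_l)$ and $\beta=-\operatorname{Cov}(L_i,S[t\,r_ir_l])$. By (3),
$$
\beta=\mu_i\big((x_ix_l-t^2)\,r_i^2r_l^2\big)\le x_ix_l\,\mu_i(r_i^2r_l^2).
$$

Suppose first that $x_l\ge x_i$. Using $r_l\le1/x_l$, then (b), and then $x_ir_i\le x_lr_l$, we get
$$
a\beta\le a\frac{x_i}{x_l}\operatorname{Var}L_i\le\frac{x_i}{x_l}\rho(t\,r_i^3)\le\alpha .
$$

Suppose instead that $x_l<x_i$. Using $r_i\le1/x_i$ gives $\beta\le(x_l/x_i)\operatorname{Cov}(L_i,L_l)$. Now $r_i\le r_l$ and $x_lr_l\le x_ir_i$, so (b) yields
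$$
a\operatorname{Var}L_i\le\alpha,\qquad a\,(x_l/x_i)^2\operatorname{Var}L_l\le\alpha .
$$
The Cauchy–Schwarz inequality gives $a\beta\le\alpha$. $\Box$

### 2.2. Properties of the Hessian of $\log Z$

Put $x_i=d_i^2$, and let $H^{(m)}$ be the Hessian of $\log G_m$ with respect to $\mathbf d$. Define the positive semidefinite matrix
$$
K_{ij}=4d_id_j\operatorname{Cov}(L_i,L_j).
$$
Direct differentiation shows that
$$
H^{(m)}_{ij}=K_{ij}\qquad(i\ne j). \tag{4}
$$
The next lemma is the main step. It shows that $K$ accounts for only a limited share of the diagonal, however many coordinates there are.

**Lemma 3.** If $a\ge1$, then $(a+1)K_{ii}\le H^{(m)}_{ii}+\varepsilon$.

**Proof of Lemma 3.** Fix $x_l$ for $l\ne i$. Write $x,r,L,\mu$ for $x_i,r_i,L_i,\mu_i$, and let a prime denote $\partial/\partial x$. Set
$$
g=\rho(r),\quad q=\rho(r^2),\quad z=\rho(r^3),\quad c=\mu(r^2),\quad y=\mu(r^3),
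$$
$$
\alpha_l=\rho(t\,r^2r_l),\qquad \beta_l=-\operatorname{Cov}(L,S[t\,rr_l]).
$$
Sums over $l$ omit $l=i$. By (3), $\operatorname{Var}L=c$ and $\operatorname{Cov}(L,S[r^2])=2y$.

Expectations are differentiated by the rule $(\mathbb Ef)'=\mathbb Ef'+\operatorname{Cov}(L,f)$. In particular $g'=c-q$, which is nonpositive by Lemma 2(a). We must compare
$$
\mathsf H=H^{(m)}_{ii}=2g+4xg'\qquad\text{and}\qquad \mathsf K=K_{ii}=4xc .
$$
We derive differential inequalities for both, with the same integrating factor.

The first identity of Lemma 1(a) says that
$$
\tfrac12\mathsf H+2xg^2+(a+\varepsilon x)g+\sum_l\rho(t\,rr_l)=\tfrac12 .
$$
Differentiate it, using $(2xg^2)'=g\mathsf H$ and $\rho(t\,rr_l)'=-\alpha_l-\beta_l$. Since $g'\le0$,
$$
\tfrac12\mathsf H'+g(\mathsf H+\varepsilon)\ge a(q-c)+\sum_l(\alpha_l+\beta_l). \tag{5}
$$

Differentiating $c=\mathbb EL^2-g^2$ gives $c'=\operatorname{Cov}(L,L^2)-4y-2gc$. The second identity of Lemma 1(a) therefore becomes
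$$
2x(c'+2gc+2y)+(a+1+\varepsilon x)c-\sum_l\beta_l=q-xz .
$$
As $\frac12\mathsf K'+g\mathsf K=2c+2x(c'+2gc)$, we obtain
$$
\tfrac12\mathsf K'+g\mathsf K\le q-xz-(a-1)c-4xy+\sum_l\beta_l. \tag{6}
$$

Let $R=\mathsf H+\varepsilon-(a+1)\mathsf K$, and subtract $a+1$ times (6) from (5). The other coordinates contribute $\sum_l(\alpha_l-a\beta_l)$, which is nonnegative term by term by Lemma 2(c). This is why the bound does not depend on $p$. We are left with
$$
\tfrac12R'+gR\ge-q+(a+1)xz+(a^2-a-1)c+4(a+1)xy .
$$
By definition, $R/(4x)\ge g/(2x)-q-ac$. Add these two inequalities, and use $a+1\ge2$ and $a^2-2a-1\ge-2$. With $u(t)=x\,r(t)$, the result is
$$
\begin{aligned}
\tfrac12R'+\Big(g+\frac1{4x}\Big)R
&\ge\frac g{2x}-2q+2xz-2c+8xy\\
&=\rho\Big(r^2\,\frac{(1-2u)^2}{2u}\Big)+\mu\big(r^2(8u-2)\big)\\
&\ge\mu\Big(r^2\,\frac{1-6u+12u^2}{u}\Big)\ \ge\ 0 .
\end{aligned}
$$
The last line uses Lemma 2(a) and the positivity of $1-6u+12u^2$.

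Since $g=G_m'/G_m$, the function $\sqrt x\,G_m^2R$ is nondecreasing in $x$. As $x\downarrow0$, both $g$ and $\mathsf H$ stay bounded, because $G_m$ is a polynomial that is positive at $x=0$. Also $0\le\mathsf K\le2xq\le2g$. Hence $\sqrt x\,G_m^2R\to0$, and so $R\ge0$ for all $x>0$. $\Box$

**Lemma 4.**

(a) Fix $d_1,\dots,d_k$ and let $d_{k+1}=\dots=d_p\to\infty$. The law of $(X_{11},\dots,X_{kk})$ converges to its law under the $\mathcal{ML}$ distribution on $\mathcal V_{a+k,k}$ with concentrations $d_1,\dots,d_k$.

(b) $\sup_{\mathbf d}H_{12}/\sqrt{H_{11}H_{22}}\ge1/(4a+1)$.

**Proof of Lemma 4.** (a) Let $Y$ consist of the last $p-k$ columns. Under $[dX]$, the first $k$ columns given $Y$ form a uniform frame in $Y^\perp$, and this conditional law is weakly continuous in $Y$. The factor $\exp(\sum_{l>k}d_lX_{ll})$ changes only the law of $Y$, and concentrates it at $(e_{k+1},\dots,e_p)$. The remaining factor $\exp(\sum_{l\le k}d_lX_{ll})$ is fixed, positive and continuous. The claim follows.

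(b) By (a), it suffices to work on $\mathcal V_{a+2,2}$. Let $d_1=d_2=s\to\infty$. Near the unique mode, use as coordinates $\theta=X_{21}$ and the vectors $y_1,y_2\in\mathbb R^a$ formed by the last $a$ entries of the two columns. Up to third-order terms,
$$
1-X_{ii}=\tfrac12(\theta^2+\|y_i\|^2).
$$
By Laplace's method, $2s(1-X_{ii})$ converges jointly, with all moments, to $\frac12\xi_0+\xi_i$. Here $\xi_0\sim\chi^2_1$ and $\xi_1,\xi_2\sim\chi^2_a$ are independent, with $\chi_0^2=0$. The limiting correlation is $\frac12/(\frac12+2a)=1/(4a+1)$. $\Box$

**Theorem 1.** Let $\mathbf d\in\mathbb R_+^p$.

(a) For $n\ge p$, all entries of $H$ are nonnegative. Thus $Z$ is $\mathrm{MTP}_2$, and
$$
A_n(d_i)\le h_i(\mathbf d)\le A_{n-p+1}(d_i). \tag{7}
$$

(b) For $n>p$,
$$
H\succeq\frac{n-p}{n-p+1}\,H_\Delta,\qquad H_{ij}\le\frac{\sqrt{H_{ii}H_{jj}}}{n-p+1}\quad(i\ne j).
$$

**Proof of Theorem 1.** (a) By (3) and Lemma 2, $\operatorname{Cov}(L_i,L_j)=\mu_i(r_j^2)\ge0$. Then (4) and Lemma 1(b) give $H_{ij}\ge0$, so $h_i$ is nondecreasing in every coordinate. Sending the other coordinates to $0$ gives the lower bound in (7). Sending them to $\infty$ gives the upper bound, by Lemma 4(a).

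(b) By (4), $H^{(m)}=K+(H^{(m)}-K)_\Delta$. Since $K\succeq0$, Lemma 3 gives
$$
H^{(m)}\succeq\frac a{a+1}H^{(m)}_\Delta-\varepsilon I .
$$
For $i\ne j$ it also gives
$$
H^{(m)}_{ij}\le\sqrt{K_{ii}K_{jj}}\le\frac{\sqrt{(H^{(m)}_{ii}+\varepsilon)(H^{(m)}_{jj}+\varepsilon)}}{a+1}.
$$
Let $m\to\infty$. $\Box$

**Remark for Theorem 1.** Part (a) says that the coordinates of (1) compete: raising $d_j$ lowers the full conditional of $d_i$ in the likelihood ratio order. The proof shows that both bounds in (7) are sharp. At an interior mode $\hat{\mathbf d}$ we have $h(\hat{\mathbf d})=\boldsymbol\eta$, so
$$
A_{n-p+1}^{-1}(\eta_i)\le\hat d_i\le A_n^{-1}(\eta_i).
$$

## 3. Gibbs sampling for the IMDY class of distributions

For a probability density $\pi$ on $\mathbb R_+^p$, let $P_if=\mathbb E(f\mid\mathbf d_{-i})$ and $Q_i=I-P_i$. These are orthogonal projections in $L^2(\pi)$, and $\|Q_if\|^2=\mathbb E\operatorname{Var}(f\mid\mathbf d_{-i})$. The random-scan sampler has operator $p^{-1}\sum_iP_i$. A systematic sweep is the product of the $P_i$ in some order.

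**Definition 1.** Let $\gamma(\pi)$ be the largest constant such that
$$
\gamma(\pi)\operatorname{Var}f\le\sum_i\|Q_if\|^2\qquad\text{for all }f\in L^2(\pi).
$$
Let $\gamma_{n,p}$ be the infimum of $\gamma(\pi)$ over the laws (1).

The spectral gap of the random scan is $\gamma(\pi)/p$. Functions of a single coordinate show that $\gamma(\pi)\le1$. Equality holds for product measures.

### 3.1. A pointwise criterion

**Lemma 5.** Let $\pi\propto e^{-U}$, where $U$ is smooth on $[0,\infty)^p$ with positive definite Hessian $(U_{ij})$. Suppose that $\nabla^2U\succeq\lambda\,(\nabla^2U)_\Delta$ at every point, for some $\lambda\in(0,1]$.

(a) We have $\gamma(\pi)\ge\lambda$.

(b) If also $|U_{ij}|\le\theta\sqrt{U_{ii}U_{jj}}$ everywhere for $i\ne j$, then
$$
\operatorname{Var}(P_p\cdots P_1g)\le\frac b{1+b}\operatorname{Var}g,\qquad b=\binom p2\frac{\theta^2}{\lambda}.
$$

**Proof of Lemma 5.** It suffices to treat smooth functions, with $\pi$ conditioned on a cube $[0,T]^p$. Indeed, as $T\to\infty$, the conditional expectations of a bounded function and their iterates converge boundedly almost everywhere. Both inequalities therefore pass to the limit, and bounded smooth functions are dense in $L^2(\pi)$.

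*A triangular decomposition.* Let $f$ be smooth with mean zero. We construct smooth functions $v_i(d_1,\dots,d_i)$, vanishing at $d_i\in\{0,T\}$, such that
$$
f=\sum_if_i,\qquad f_i=-\pi^{-1}\partial_i(\pi v_i)=v_i\,\partial_iU-\partial_iv_i. \tag{8}
$$
Start with $\sigma_0=f\pi$. Suppose that $\sigma_{i-1}$ integrates to zero over $(d_i,\dots,d_p)$ for every value of the earlier coordinates. Let a bar denote integration over $(d_{i+1},\dots,d_p)$, and set
$$
v_i=-\frac1{\bar\pi}\int_0^{d_i}\bar\sigma_{i-1}(d_1,\dots,d_{i-1},s)\,ds,\qquad \sigma_i=\sigma_{i-1}+\partial_i(\pi v_i).
$$
Then $v_i$ vanishes at both endpoints and $\bar\sigma_i=0$, so the induction continues. It ends with $\sigma_p=0$, which is (8).

Integration by parts gives $\langle f_i,\phi\rangle=\mathbb E[v_i\,\partial_i\phi]$ for smooth $\phi$. In particular $P_if_i=0$. For $j<i$ the function $v_j$ does not involve $d_i$, so
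$$
\partial_if_j=U_{ij}v_j,\qquad \langle f_i,f_j\rangle=\mathbb E[U_{ij}v_iv_j]. \tag{9}
$$
A second integration by parts gives $\|f_i\|^2=\mathbb E[U_{ii}v_i^2+(\partial_iv_i)^2]$. Therefore
$$
\|f\|^2=\mathbb E\Big[v^T(\nabla^2U)v+\sum_i(\partial_iv_i)^2\Big]
\ge\lambda\sum_i\|f_i\|^2\ge\lambda\,\mathbb E\sum_iU_{ii}v_i^2. \tag{10}
$$

(a) By the Cauchy–Schwarz inequality and (10),
$$
\|f\|^2=\sum_i\langle Q_if,f_i\rangle\le\Big(\sum_i\|Q_if\|^2\Big)^{1/2}\lambda^{-1/2}\|f\|.
$$

(b) Let $g_0=g$ have mean zero. Put $g_i=P_ig_{i-1}$ and $e_i=Q_ig_{i-1}$, so that $\|g\|^2-\|g_p\|^2=\sum_i\|e_i\|^2$.

Apply (8) to $f=g_p$. Since $g_p=g_j-\sum_{i>j}e_i$ and $\langle g_j,f_j\rangle=0$,
$$
\|g_p\|^2=-\sum_i\Big\langle e_i,\;Q_i\sum_{j<i}f_j\Big\rangle. \tag{11}
$$
Apply (R3) in the variable $d_i$, followed by (9) and (10):
$$
\Big\|Q_i\sum_{j<i}f_j\Big\|^2\le\mathbb E\frac{(\sum_{j<i}U_{ij}v_j)^2}{U_{ii}}
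\le(i-1)\theta^2\,\mathbb E\sum_jU_{jj}v_j^2\le\frac{(i-1)\theta^2}{\lambda}\|g_p\|^2 .
$$
The Cauchy–Schwarz inequality in (11) now gives $\|g_p\|^2\le b(\|g\|^2-\|g_p\|^2)$. $\Box$

### 3.2. Rates that do not depend on the data

**Theorem 2.**

(a) For $n\ge p\ge2$,
$$
\gamma_{n,p}=\inf_{\mathbf d\in\mathbb R_+^p}\lambda_{\min}\big(H_\Delta^{-1/2}HH_\Delta^{-1/2}\big),
$$
and
$$
1-\frac1{n-p+1}\ \le\ \gamma_{n,p}\ \le\ 1-\frac1{4(n-p)+1}.
$$
In particular, (2) holds for $n>p$, and the random-scan gap is then at least $1/(2p)$. For $n=p$, the infimum of the gaps is zero.

(b) For $n>p$ and any law (1), the operator $P$ of a systematic sweep in any order satisfies
$$
\operatorname{Var}(Pg)\le\frac{p(p-1)}{p(p-1)+2(n-p)(n-p+1)}\operatorname{Var}g .
$$

(c) For $p=2$ and $n\ge3$, the maximal correlation of $d_1$ and $d_2$ under any law (1) is at most $1/(n-1)$. Hence $\|P^k\|\le(n-1)^{-(2k-1)}$ on functions of mean zero.

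**Proof of Theorem 2.** The potential of (1) is $U=\nu(\log Z-\boldsymbol\eta^T\mathbf d)$, with Hessian $\nu H$. The hypotheses of Lemma 5 therefore involve neither $\nu$ nor $\boldsymbol\eta$.

(a) Denote the displayed infimum by $\lambda_*$. If $\lambda_*>0$, Lemma 5(a) gives $\gamma_{n,p}\ge\lambda_*$. If $\lambda_*=0$, this inequality is trivial.

For the converse, fix $\mathbf d^0\in\mathbb R_+^p$ and write $H=H(\mathbf d^0)$. Take $\boldsymbol\eta=h(\mathbf d^0)$, which lies in $(0,1)^p$ by (7). As $\nu\to\infty$, Laplace's method gives $\nu\operatorname{Cov}(\mathbf d)\to H^{-1}$. For $f=\mathbf c^T\mathbf d$ we thus have $\nu\operatorname{Var}f\to\mathbf c^TH^{-1}\mathbf c$. The function $c_i(H\mathbf d)_i/H_{ii}$ differs from $f$ by a function of $\mathbf d_{-i}$, so
$$
\nu\|Q_if\|^2\le\nu\operatorname{Var}\big(c_i(H\mathbf d)_i/H_{ii}\big)\longrightarrow c_i^2/H_{ii}.
$$
It follows that $\gamma_{n,p}H^{-1}\preceq H_\Delta^{-1}$, or equivalently $H\succeq\gamma_{n,p}H_\Delta$. Hence $\gamma_{n,p}=\lambda_*$.

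The lower bound on $\lambda_*$ is Theorem 1(b), and is trivial for $n=p$. For the upper bound, the test vector $e_1-e_2$ gives $\lambda_*\le1-H_{12}/\sqrt{H_{11}H_{22}}$ at every $\mathbf d$. Now apply Lemma 4(b).

(b) By Theorem 1, Lemma 5(b) applies in any order of the coordinates, with $\lambda=a/(a+1)$ and $\theta=1/(a+1)$. Then $b=p(p-1)/(2a(a+1))$.

(c) Let $\phi(d_1)$ and $\psi(d_2)$ be standardized, with correlation $s\ge0$, and put $f=\phi+\psi$. Then $\operatorname{Var}f=2(1+s)$. Moreover $\|Q_1f\|^2\le\|\phi-s\psi\|^2=1-s^2$, and likewise for $Q_2$. Thus $\gamma_{n,2}\le1-s$, and (a) gives $s\le1/(n-1)$. In the alternating product $P^k$, each of the $2k-1$ projections after the first contracts the norm by the maximal correlation. $\Box$

**Remark for Theorem 2.** The factor in (b) is below $1/3$ whenever $n\ge2p$.

Part (a) also compares single-coordinate updates with an ideal joint draw of $\mathbf d$ inside a larger sampler. Suppose that the conditional law of $\mathbf d$ given the remaining variables is of the form (1). Run the updates in continuous time, and replace a joint draw of $\mathbf d$ at rate one by a draw of each $d_i$ at rate one. Applying (2) conditionally shows that the new Dirichlet form is at least $(n-p)/(n-p+1)$ times the old one. For $n>p$, the replacement therefore costs at most a factor of two in the spectral gap.

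## 4. Ergodicity for mixtures of $\mathcal{ML}$ distributions

Sengupta et al. (2017) leave the ergodicity of their sampler for future work. Inequality (7) settles the qualitative question by a standard minorization.

Their model has $N$ observations, $C$ components and a Dirichlet prior on the weights. Component $c$ has one of two priors:

- a JMDY prior, with density proportional to $\exp(\nu_c\operatorname{tr}(VDM^T\Psi_c))Z(\mathbf d)^{-\nu_c}$, where $\nu_c>0$ and $\|\Psi_c\|_2<1$;
- independent $\mathcal{ML}$ priors on $M_c$ and $V_c$, together with a prior (1) on $\mathbf d_c$.

One iteration draws the labels, then $M_c,V_c,d_{c1},\dots,d_{cp}$ for each $c$, and then the weights. We take each draw to be exact from its full conditional. Their algorithm also imposes the order constraint $d_{c1}>\dots>d_{cp}$.

**Theorem 3.** For $n\ge p$ and any data, the chain of parameters is uniformly ergodic, with or without the order constraint.

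**Proof of Theorem 3.** Apart from the constraint, the conditional law of $\mathbf d_c$ is $\mathrm{IMDY}(\nu',\boldsymbol\eta')$ with $\nu'\in[\nu_c,\nu_c+N]$. Each $\eta_i'$ is a weighted average of a prior term and a data term. The prior term ranges over a compact subset of $(-\infty,1)$ and has weight at least $\nu_c/(\nu_c+N)$. The data term lies in $[-1,1]$. Thus $(\nu',\boldsymbol\eta')$ stays in a fixed compact subset of $\mathbb R_+\times(-\infty,1)^p$.

The logarithmic derivative of the full conditional density of $d_{ci}$ is $\nu'(\eta_i'-h_i)$. By (7) it is uniformly bounded. Since $A_n(s)\to1$ as $s\to\infty$, there are constants $T_0,\delta>0$ such that it is at most $-\delta$ for $d_{ci}\ge T_0$. This has two consequences, both uniform in the other variables.

First, the unconstrained conditional density is bounded below on every bounded interval.

Second, the new $d_{ci}$ is stochastically at most $\max(T_0,\ell)$ plus an exponential variable of rate $\delta$. Here $\ell$ is the lower truncation point, which is $d_{c,i+1}$ or $0$.

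By induction, after $k\le p$ iterations the last $k$ coordinates of each $\mathbf d_c$ are tight, uniformly in the starting point. So there is a $T$ such that, after $p$ iterations, all concentrations are at most $T$ with probability at least $1/2$.

From such a state, run one more iteration. Whatever the labels, the conditional densities of $M_c$ and $V_c$ are bounded below. Values $d_{ci}\in(T+p-i,\,T+p-i+1)$ respect the constraint at each update, and their conditional densities are bounded below. The finitely many possible Dirichlet conditionals are bounded below on a fixed open subset of the simplex. This is Doeblin's condition for $p+1$ iterations. $\Box$

## 5. Discussions and Future directions

For $n>p$, the hypergeometric function creates only a bounded amount of dependence among the concentration parameters, and this amount is of order $1/(n-p)$ in the worst case. The proof of Lemma 4 shows the mechanism. Each column has $n-p$ directions of fluctuation of its own, and shares one with each other column. A square frame has only the shared directions.

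The quantitative results concern the law (1) on the whole orthant. They are not claimed for updates that enforce $d_1>\dots>d_p$. Under the JMDY prior that constraint is unnecessary. The posterior is invariant under simultaneous permutations of $\mathbf d$ and the columns of $M$ and $V$, so one can sample without it and sort afterwards. The constant in Theorem 3 depends on the sample size, and we make no claim that the orientations or labels mix rapidly.

Three questions remain open. The first is the exact value of $\gamma_{n,p}$ for $n>p$, within the bounds of Theorem 2. The second is whether the systematic scan has a dimension-free rate when $n-p$ is much smaller than $p$. The third is whether (2) has an analogue for entropy.
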